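\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator{\dist}{dist}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Jiang's Orbital Stability Criterion for Power Networks with Rotor-Angle Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a recent stability criterion of Jiang. The criterion concerns a balanced network of synchronous generators (SGs) with constant flux and torque, lossy dynamic lines, lossy shunt capacitors, monotone loads, and a rotor-angle feedback. It states that a given synchronous orbit is locally asymptotically stable if each SG satisfies a $3\times3$ matrix inequality and the network satisfies one scalar inequality. Our proof has two parts. First, we write the circuit in terms of stator fluxes, which reduces the energy balance to a direct calculation. Second, we measure the energy from the nearest point of the orbit. The error then lies in a hyperplane, on which Bessel's inequality turns the scalar condition into strict dissipation. No auxiliary dynamics, gain selection, or Schur complements are needed. Under the same hypotheses, the argument gives local exponential convergence to the orbit. A two-machine example shows that the hypotheses can be met together.
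\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} purpose of this paper is to simplify the proof of the network stability result of Jiang~\cite[Proposition~4]{jiang}. The difficulty in such results is that an AC network has no preferred phase. A time shift of a synchronous solution is another synchronous solution, and the two never approach each other. The energy of the error from one fixed reference solution therefore cannot be strictly dissipated in all directions.

Energy methods for detailed network models draw on port-Hamiltonian modeling~\cite{fiaz} and on shifted storage functions~\cite{caliskan,monshizadeh}. Ref.~\cite{jiang} adds a storage function that dissipates rotor-angle errors, and a feedback that leaves only one indefinite term in the network energy balance. The proof there begins by embedding each rotor in two complex coordinates and deriving an almost port-Hamiltonian error system~\cite[Appendix~B]{jiang}. The resulting balance is expanded and then corrected by augmenting the storage. Next, the reference phase becomes an extra state, governed by a gradient law with an adjustable gain. Finally, a five-step elimination, with two uses of the Woodbury formula, determines when a suitable gain exists~\cite[Appendix~C]{jiang}. We know of no other proof.

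A different line of work removes the phase by projecting onto the orbit. Choosing the nearest point in order to gain an orthogonality condition is classical for solitary waves~\cite{gss}. The same orthogonality appears in contraction analysis of limit cycles~\cite{manchester,giesl}. In power systems, the closest precedent we know is that of Jouini and Sun~\cite[Section~V-A]{jouini}, who project out the symmetry direction of a linearized converter network in a weighted inner product and pass to the nonlinear system through a center manifold.

We apply this projection idea to a storage function that agrees to second order with Jiang's. The model, the feedback, and the stability conditions are also those of~\cite{jiang}. Our contribution is the shorter argument, which uses no lemma from~\cite{jiang}.

The first simplification is to take the stator flux as a state throughout the network equations. The feedback then merges with the stator current, and stators and lines obey equations of the same form. One calculation gives the balance for the whole network.

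The second simplification is to minimize the storage over the reference phase. Dissipation then has to be checked only on a hyperplane. There, the scalar condition of~\cite{jiang} comes from Bessel's inequality for two orthogonal vectors. This replaces both the extra state and the elimination.

Section~\ref{sec_setup} gives the model and the notion of stability. Section~\ref{sec_diss} derives the energy balance, and Section~\ref{sec_stab} proves the criterion. An example follows in Section~\ref{sec_ex}, and closing comments in Section~\ref{sec_concl}.

\section{Problem Setup} \label{sec_setup}

\subsection{Notation}

The imaginary unit is $j$. Products of copies of $\mathbb R$ and $\mathbb C$ are treated as real vector spaces, with inner product $\langle\vect u,\vect v\rangle\coloneqq\operatorname{Re}\{\vect u^*\vect v\}$ and norm $\|\cdot\|$. We write $\vect e_2\coloneqq[0\;\;1\;\;0]^\tran$, and $\vect M\succ0$ if $\vect M$ is symmetric positive definite.

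SGs are indexed by $i\in\mathcal G\coloneqq\{1,\ldots,g\}$, lines by a finite set $\mathcal L$ disjoint from $\mathcal G$, and buses by $k\in\{1,\ldots,g+\ell\}$. Unless restricted, the index $e$ runs over $\mathcal G\cup\mathcal L$. SG $i$ is attached to bus $i$. Accordingly, $N_{ki}$ equals $1$ if $k=i$ and $0$ otherwise. For a line $e$, the number $N_{ke}\in\{-1,0,1\}$ is its incidence with bus $k$.

\subsection{Dynamical Model}

The state $\vect x$ consists of the rotor frequencies $\omega_i\in\mathbb R$, the rotor positions $\xi_i=e^{j\theta_i}$, the currents $I_e\in\mathbb C$, and the bus voltages $V_k\in\mathbb C$. With Kirchhoff's laws substituted, the closed-loop model of~\cite{jiang} is $\dot\theta_i=\omega_i$ and
\begin{subequations} \label{E:model}
\begin{align}
J_i\dot\omega_i&=-D_i\omega_i+T_{m,i}+\lambda_i\langle I_i,j\xi_i\rangle, \label{E:swing}\\
L_i\dot I_i&=-R_iI_i-j\lambda_i\omega_i\xi_i+V_i, \label{E:stator}\\
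L_e\dot I_e&=-R_eI_e+\textstyle\sum_kN_{ke}V_k,\qquad e\in\mathcal L,\\
C_k\dot V_k&=-G_kV_k-\Upsilon_k(V_k)-\textstyle\sum_eN_{ke}I_e+\gamma_k. \label{E:bus}
\end{align}
\end{subequations}
The parameters $J_i,D_i,T_{m,i},\lambda_i,L_e,R_e,C_k,G_k$ are positive constants. The rotor-angle feedback is
\begin{equation} \label{E:feedback}
\gamma_i\coloneqq-\frac{\lambda_i}{L_i}\Big(\xi_i-\frac{\bar\xi_i}{\bar\xi_1}\xi_1\Big),\quad i\in\mathcal G,
\end{equation}
and $\gamma_k\coloneqq0$ for $k>g$. The constants $\bar\xi_i=e^{j\bar\theta_i}$ come from the steady state below. Equations \eqref{E:model} already incorporate Assumptions 2, 3, and A4--A7 of~\cite{jiang}. Two assumptions remain.

\begin{assumption} \label{A:steady}
There are constants $\bar\omega>0$, $\bar\theta_i$, $\bar I_e$, $\bar V_k$ such that $t\mapsto\bar{\vect x}[\bar\omega t]$ is a solution, where $\bar{\vect x}[\varphi]$ is the state\footnote{It is equivalent to require only that the currents and voltages rotate at $\bar\omega$. Then \eqref{E:stator} makes $\omega_i\xi_i$ a constant multiple of $e^{j\bar\omega t}$, so $\omega_i\equiv\bar\omega$ or $\omega_i\equiv0$. Averaging \eqref{E:swing} excludes the latter, since $T_{m,i}>0$.}
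\[
\omega_i=\bar\omega,\quad \xi_i=e^{j\varphi}\bar\xi_i,\quad I_e=e^{j\varphi}\bar I_e,\quad V_k=e^{j\varphi}\bar V_k.
\]
\end{assumption}

\begin{assumption} \label{A:load}
Each load $\Upsilon_k:\mathbb C\to\mathbb C$ is continuous, and $\langle\Upsilon_k(V)-\Upsilon_k(V'),V-V'\rangle\ge0$ for all $V,V'\in\mathbb C$.
\end{assumption}

The loads need not be differentiable or commute with rotations. Because the system is autonomous, $\bar{\vect x}[\varphi(t)]$ is a solution whenever $\dot\varphi=\bar\omega$.

\subsection{Stability of a Synchronous Orbit}

Let $\Gamma\coloneqq\{\bar{\vect x}[\varphi]\mid\varphi\in\mathbb R\}$, and let $\dist$ be a Riemannian distance on the state manifold. All such distances are equivalent near the compact set $\Gamma$.

\begin{definition}
The orbit $\Gamma$ is \emph{locally exponentially stable} if there are $c,\alpha,r>0$ such that every maximal solution with $\dist(\vect x(0),\Gamma)<r$ exists for all $t\ge0$ and satisfies
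\begin{equation} \label{E:exp}
\dist(\vect x(t),\Gamma)\le ce^{-\alpha t}\dist(\vect x(0),\Gamma).
\end{equation}
\end{definition}

Such an orbit is uniformly stable and attracts a neighborhood of itself, so it is asymptotically stable in the sense of~\cite{jiang}.

\section{Shifted Dissipativity in Flux Coordinates} \label{sec_diss}

\subsection{Error Coordinates}

Put $Y_i\coloneqq I_i+\lambda_i\xi_i/L_i$ for an SG, so that $L_iY_i$ is its stator flux, and $Y_e\coloneqq I_e$ for a line. Let $h_k\coloneqq\lambda_k\bar\xi_k/L_k$ for $k\le g$ and $h_k\coloneqq0$ for $k>g$. Equations \eqref{E:stator}--\eqref{E:feedback} become
\begin{equation} \label{E:flux}
\begin{aligned}
L_e\dot Y_e&=-R_eI_e+\textstyle\sum_kN_{ke}V_k,\\
C_k\dot V_k&=-G_kV_k-\Upsilon_k(V_k)-\textstyle\sum_eN_{ke}Y_e+h_k\xi_1/\bar\xi_1.
\end{aligned}
\end{equation}

From now on, the angles $\theta_i$ are lifted to $\mathbb R$, continuously along solutions. For a reference phase $\varphi\in\mathbb R$, define
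\begin{align*}
\nu_i&\coloneqq\omega_i-\bar\omega, & \delta_i&\coloneqq\theta_i-\bar\theta_i-\varphi,\\
y_e&\coloneqq e^{-j\varphi}Y_e-\bar Y_e, & \eta_k&\coloneqq e^{-j\varphi}V_k-\bar V_k,
\end{align*}
where $\bar Y_e$ is the value of $Y_e$ at $\bar{\vect x}[0]$. For each SG, define real coordinates $s_i,p_i$ by
\begin{equation} \label{E:sp}
y_i=\Big(s_i-jp_i+j\frac{\lambda_i}{L_i}\delta_i\Big)\bar\xi_i.
\end{equation}
The current error $\zeta_e\coloneqq e^{-j\varphi}I_e-\bar I_e$ equals $y_e$ for a line. For an SG,
\begin{equation} \label{E:zeta}
\zeta_i=y_i-h_i(e^{j\delta_i}-1)=(s_i-jp_i)\bar\xi_i+O(\delta_i^2).
\end{equation}
The error vector $\vect z=\vect z(\vect x,\varphi)$ collects $\vect z_i\coloneqq[\nu_i\;\;\delta_i\;\;p_i]^\tran$ and $s_i$ for all SGs, $y_e$ for all lines, and $\eta_k$ for all buses. Every $O(\cdot)$ term refers to $\vect z\to0$ and is uniform in $\varphi$.

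\subsection{Energy Balance for the Network}

Let $\mathcal K_i\coloneqq\lambda_i\langle\bar I_i,\bar\xi_i\rangle$. The shifted dissipativity condition of~\cite{jiang} asks for $\sigma_i>0$ such that
\begin{equation} \label{E:M}
\vect M_i\coloneqq\begin{bmatrix}
D_i-\sigma_iJ_i&0&\frac{\lambda_i}{2}\\[2pt]
*&\sigma_i\mathcal K_i&\frac{\lambda_i}{2}\big(\sigma_i-\frac{R_i}{L_i}\big)\\[2pt]
*&*&R_i
\end{bmatrix}\succ0,
\end{equation}
where the stars are filled in by symmetry. Set
\[
\vect b_i\coloneqq\begin{bmatrix}
-\sigma_iJ_i\\
-(\sigma_iD_i+2\mathcal K_i+\lambda_i^2/L_i)\\
L_i\mathcal K_i/\lambda_i+\lambda_i
\end{bmatrix}.
\]
Define a block-diagonal operator $\vect M$ and vectors $\vect b,\vect f$ by listing their blocks:
\begin{equation} \label{E:blocks}
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
\text{block of }\vect z&\vect M&\vect b&\vect f\\ \hline
\vect z_i&\vect M_i&\vect b_i&0\\
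s_i&R_i&L_i\langle\bar I_i,j\bar\xi_i\rangle&0\\
y_e,\ e\in\mathcal L&R_e&-jL_e\bar I_e&0\\
\eta_k&G_k&-jC_k\bar V_k&jh_k/2
\end{array}
\end{equation}
The storage function is
\begin{align*}
H(\vect x,\varphi)&\coloneqq\sum_iS_i+\frac12\sum_eL_e|y_e|^2+\frac12\sum_kC_k|\eta_k|^2,\\
S_i&\coloneqq\tfrac12J_i\nu_i^2+\sigma_iJ_i\nu_i\delta_i+\tfrac12(\mathcal K_i+\sigma_iD_i)\delta_i^2.
\end{align*}

\begin{proposition}[Energy balance] \label{prop_balance}
Let Assumptions~\ref{A:steady} and~\ref{A:load} hold, and let \eqref{E:M} hold with $\sigma_i>0$ for every SG. Then $H$ is a positive definite quadratic form in $\vect z$ with constant coefficients, and
\begin{equation} \label{E:phase}
\frac{\partial H}{\partial\varphi}=\langle\vect b,\vect z\rangle.
\end{equation}
Along \eqref{E:model}, \eqref{E:feedback}, and $\dot\varphi=\bar\omega$,
\begin{equation} \label{E:balance}
\dot H\le-\mathcal Q(\vect z)+O(\|\vect z\|^3),
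\end{equation}
where $\mathcal Q(\vect z)\coloneqq\langle\vect z,\vect M\vect z\rangle-2\delta_1\langle\vect f,\vect z\rangle$.
\end{proposition}

\begin{proof}
We drop the index $i$ in formulas about a single SG.

\emph{Step 1 (Definiteness).} The diagonal of \eqref{E:M} gives $D>\sigma J$ and $\mathcal K>0$. Hence
\[
2S=J(\nu+\sigma\delta)^2+\big(\mathcal K+\sigma(D-\sigma J)\big)\delta^2
\]
is positive definite in $(\nu,\delta)$. Since \eqref{E:sp} is an invertible linear change of variables, $H$ is positive definite in $\vect z$.

\emph{Step 2 (Phase derivative).} The $\varphi$-derivatives of $\delta_i$, $y_e$, and $\eta_k$ are $-1$, $-j(y_e+\bar Y_e)$, and $-j(\eta_k+\bar V_k)$. As $\langle v,jv\rangle=0$ for all $v\in\mathbb C$,
\begin{align*}
\frac{\partial H}{\partial\varphi}={}&-\sum_i\big(\sigma_iJ_i\nu_i+(\mathcal K_i+\sigma_iD_i)\delta_i\big)\\
&-\sum_e\langle y_e,jL_e\bar Y_e\rangle-\sum_k\langle\eta_k,jC_k\bar V_k\rangle.
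\end{align*}
For an SG, \eqref{E:sp} and $L\bar Y=L\bar I+\lambda\bar\xi$ give
\[
-\langle y,jL\bar Y\rangle=L\langle\bar I,j\bar\xi\rangle s+\Big(\frac{L\mathcal K}{\lambda}+\lambda\Big)\Big(p-\frac{\lambda}{L}\delta\Big).
\]
Collecting coefficients yields \eqref{E:phase}.

\emph{Step 3 (Time derivative).} Subtract from \eqref{E:flux} the same equations for the solution $\bar{\vect x}[\varphi]$, and multiply by $e^{-j\varphi}$:
\begin{align*}
L_e(\dot y_e+j\bar\omega y_e)&=-R_e\zeta_e+\textstyle\sum_kN_{ke}\eta_k,\\
C_k(\dot\eta_k+j\bar\omega\eta_k)&=-G_k\eta_k-\Delta_k-\textstyle\sum_eN_{ke}y_e\\
&\quad+h_k(e^{j\delta_1}-1).
\end{align*}
Here $\Delta_k\coloneqq e^{-j\varphi}\big(\Upsilon_k(V_k)-\Upsilon_k(e^{j\varphi}\bar V_k)\big)$, and $\langle\eta_k,\Delta_k\rangle\ge0$ by Assumption~\ref{A:load}. Take inner products with $y_e$ and $\eta_k$, respectively, and add. The terms in $\bar\omega$ vanish and those in $N_{ke}$ cancel. Since $\sum_k\langle\eta_k,jh_k\rangle=2\langle\vect f,\vect z\rangle$,
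\begin{align}
\dot H\le{}&\sum_i\big(\dot S_i-R_i\langle y_i,\zeta_i\rangle\big)-\sum_{e\in\mathcal L}R_e|y_e|^2 \notag\\
&-\sum_kG_k|\eta_k|^2+2\delta_1\langle\vect f,\vect z\rangle+O(\|\vect z\|^3). \label{E:sum}
\end{align}
For an SG, $\dot\delta=\nu$, while \eqref{E:swing} and \eqref{E:zeta} give
\begin{align*}
J\dot\nu&=-D\nu+\lambda\langle\bar I+\zeta,j\bar\xi e^{j\delta}\rangle-\lambda\langle\bar I,j\bar\xi\rangle\\
&=-D\nu-\mathcal K\delta-\lambda p+O(\|\vect z\|^2).
\end{align*}
Therefore, up to $O(\|\vect z\|^3)$,
\begin{align*}
\dot S&=-(D-\sigma J)\nu^2-\sigma\mathcal K\delta^2-\lambda p(\nu+\sigma\delta),\\
R\langle y,\zeta\rangle&=Rs^2+Rp^2-(\lambda R/L)\,\delta p.
\end{align*}
The difference is $-\vect z_i^\tran\vect M_i\vect z_i-R_is_i^2$, which turns \eqref{E:sum} into \eqref{E:balance}.
\end{proof}

\section{Stability of the Multimachine System} \label{sec_stab}

The network condition of~\cite{jiang} involves the constants
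\begin{align*}
d_1&\coloneqq\vect e_2^\tran\vect M_1^{-1}\vect e_2,\qquad n_1\coloneqq\vect e_2^\tran\vect M_1^{-1}\vect b_1,\\
\kappa&\coloneqq\sum_i\frac{(\lambda_i/L_i)^2}{4G_i},\qquad q\coloneqq\sum_i\frac{\lambda_iC_i}{2L_iG_i}\langle\bar\xi_i,\bar V_i\rangle,\\
\tau&\coloneqq\sum_i\frac{L_i^2\langle\bar I_i,j\bar\xi_i\rangle^2}{R_i}+\sum_{e\in\mathcal L}\frac{L_e^2|\bar I_e|^2}{R_e}+\sum_k\frac{C_k^2|\bar V_k|^2}{G_k},\\
\Theta&\coloneqq\sum_i\vect b_i^\tran\vect M_i^{-1}\vect b_i-\frac{n_1^2}{d_1}+\tau.
\end{align*}
The next statement is \cite[Proposition~4]{jiang}, with shunts indexed by their buses and with an exponential estimate added. The proof also shows that $\Theta>0$.

\begin{proposition}[Network stability] \label{prop_main}
Consider \eqref{E:model} with the feedback \eqref{E:feedback} under Assumptions~\ref{A:steady} and~\ref{A:load}. Suppose that every SG satisfies \eqref{E:M} for some $\sigma_i>0$, and that
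\begin{equation} \label{E:mu}
\mu\coloneqq\frac1{d_1}-\kappa+\frac{(n_1/d_1-q)^2}{\Theta}>0.
\end{equation}
Then $\Gamma$ is locally exponentially stable, and in particular asymptotically stable.
\end{proposition}

\begin{proof}
\emph{Step 1 (Dissipation on a hyperplane).} Let $\vect a$ be the coordinate vector with $\langle\vect a,\vect z\rangle=\delta_1$. Since $\vect M\succ0$, the formula $[\vect u,\vect v]\coloneqq\langle\vect u,\vect M^{-1}\vect v\rangle$ defines an inner product. From \eqref{E:blocks} we read off
\begin{align*}
[\vect a,\vect a]&=d_1, & [\vect a,\vect b]&=n_1, & [\vect a,\vect f]&=0,\\
[\vect f,\vect f]&=\kappa, & [\vect f,\vect b]&=-q, & [\vect b,\vect b]&=\Theta+n_1^2/d_1.
\end{align*}
Thus $\vect w\coloneqq\vect b-(n_1/d_1)\vect a$ satisfies $[\vect w,\vect a]=0$ and $[\vect w,\vect w]=\Theta$. Its $\nu_1$-entry is $-\sigma_1J_1\ne0$, so $\Theta>0$.

Suppose $\langle\vect b,\vect z\rangle=0$, and put $\vect u\coloneqq\vect M\vect z-\delta_1\vect f$. Then $[\vect u,\vect a]=\delta_1$ and $[\vect u,\vect w]=(q-n_1/d_1)\delta_1$. Bessel's inequality for the orthogonal pair $\vect a,\vect w$ gives
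\begin{align}
\mathcal Q(\vect z)&=[\vect u,\vect u]-\kappa\delta_1^2 \notag\\
&\ge\frac{[\vect u,\vect a]^2}{d_1}+\frac{[\vect u,\vect w]^2}{\Theta}-\kappa\delta_1^2=\mu\delta_1^2. \label{E:bessel}
\end{align}
If $\delta_1\ne0$, this is positive. If $\delta_1=0$, then $\mathcal Q(\vect z)=\langle\vect z,\vect M\vect z\rangle$. Hence $\mathcal Q$ is positive definite on the hyperplane $\langle\vect b,\vect z\rangle=0$. By Proposition~\ref{prop_balance}, there are $\alpha,\rho>0$ such that, with $\dot\varphi=\bar\omega$,
\begin{equation} \label{E:decay}
\dot H\le-2\alpha H\quad\text{whenever}\quad\frac{\partial H}{\partial\varphi}=0\ \text{ and }\ H<\rho.
\end{equation}

\emph{Step 2 (The nearest reference phase).} Define
\[
W(\vect x)\coloneqq\min_{\varphi\in\mathbb R}H(\vect x,\varphi).
\]
Since $H$ dominates a positive multiple of $\delta_1^2$, it tends to infinity with $|\varphi|$, locally uniformly in $\vect x$. So the minimum is attained and $W$ is continuous.

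Take a solution and a time $t$ with $W(\vect x(t))<\rho$, and let $\varphi$ be any minimizer at that time. For small $\varepsilon\ge0$,
\[
W(\vect x(t+\varepsilon))\le H(\vect x(t+\varepsilon),\varphi+\bar\omega\varepsilon),
\]
with equality at $\varepsilon=0$. Since $\partial H/\partial\varphi=0$ at a minimizer, \eqref{E:decay} shows that the upper right derivative of $v(t)\coloneqq W(\vect x(t))$ is at most $-2\alpha v(t)$. A continuous function with this property on $[0,t_1)$ satisfies $v(t)\le e^{-2\alpha t}v(0)$ there, by the comparison lemma~\cite[Lemma~3.4]{khalil}. Consequently, a solution that starts with $W<\rho$ never reaches $W=\rho$, and
\begin{equation} \label{E:W}
W(\vect x(t))\le e^{-2\alpha t}W(\vect x(0)).
\end{equation}
Its frequencies, currents, and voltages stay bounded, so it exists for all $t\ge0$.

\emph{Step 3 (Distance to the orbit).} With angles lifted so that $|\delta_i|<\pi$, the map $\vect x\mapsto\vect z$ is a chart centered at $\bar{\vect x}[\varphi]$ that depends smoothly and periodically on $\varphi$. Near that point, $\sqrt H$ and $\dist(\vect x,\bar{\vect x}[\varphi])$ are therefore comparable, uniformly in $\varphi$. So an initial state close to $\Gamma$ has a lift with $\sqrt{W}\le c_1\dist(\vect x,\Gamma)$, and $\dist(\vect x,\Gamma)\le c_2\sqrt W$ whenever $W$ is small, for fixed $c_1,c_2>0$. Now \eqref{E:W} implies \eqref{E:exp}.
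\end{proof}

\begin{remark}
Equality holds in \eqref{E:bessel} at $\vect z=\vect M^{-1}(\vect u+\vect f)$ with $\vect u=\vect a/d_1+(q-n_1/d_1)\vect w/\Theta$. This point has $\delta_1=1$ and $\langle\vect b,\vect z\rangle=0$. Thus $\mu$ is the least value of $\mathcal Q$ on the hyperplane at unit angle error of the first rotor.
\end{remark}

\begin{remark}
The auxiliary phase in~\cite{jiang} follows the negative $\varphi$-gradient of the storage, and so tracks the minimizer used in Step~2. Its effect is to add a positive multiple of $\langle\vect b,\vect z\rangle^2$ to $\mathcal Q$. By Finsler's lemma~\cite{finsler}, some such sum is positive definite exactly when $\mathcal Q$ is positive definite on the hyperplane. This explains why both proofs lead to \eqref{E:mu}, although ours does not use that lemma.
\end{remark}

\section{Numerical Example} \label{sec_ex}

The numerical study in~\cite{jiang} tests \eqref{E:M} for one machine. The following network satisfies \eqref{E:M} and \eqref{E:mu} together. Its parameters are chosen for checking by hand and do not describe a particular machine.

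Join two SG buses by one line with any positive resistance and inductance. Take $\bar\omega=1$, $D_1=20$, $D_2=2$, and, for $i=1,2$,
\begin{gather*}
J_i=L_i=R_i=\lambda_i=\sigma_i=1,\quad T_{m,i}=D_i+\tfrac14,\\
G_i=\tfrac1{10},\quad C_i=\tfrac3{10},\quad\Upsilon_i=0.
\end{gather*}
Assumption~\ref{A:steady} holds with $\bar\xi_i=1$, $\bar I_i=(1-j)/4$, $\bar V_i=\frac12+j$, and zero line current. Here $\mathcal K_i=\frac14$, and \eqref{E:M} reduces to $D_i>\frac54$. We find $d_1=4$, $n_1=-86$, $\kappa=5$, $q=\frac32$, $\tau=\frac{19}{8}$, and
\[
\vect b_i^\tran\vect M_i^{-1}\vect b_i=(2D_i+3)^2+\frac{25D_i+11}{16D_i-20}.
\]
Hence $\Theta=\frac{511}{300}+49+\frac{61}{12}+\frac{19}{8}<59$ and $\mu>\frac14-5+\frac{529}{59}>4$. Proposition~\ref{prop_main} shows that this orbit is locally exponentially stable.

\section{Conclusion} \label{sec_concl}

We have proved Jiang's criterion, with no added hypothesis, from one energy balance and one application of Bessel's inequality. Flux coordinates give the balance directly, and minimizing over the reference phase restricts the error to the hyperplane on which dissipation is needed. As in~\cite{jiang}, the conclusion is local and presupposes a synchronous steady state whose rotor-angle differences are available to the feedback.

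\end{document}
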